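\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aD}{\alpha_{\mathrm{DCA}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{The exact recovery threshold of DCA for the largest-$K$-norm model,
and how augmenting the constraint lowers it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
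\maketitle

\begin{abstract}
Sparse recovery by minimizing the difference of the $\ell_1$-norm and the largest-$K$-norm under Gaussian linear constraints is studied at sublinear sparsity. The iterates of the DC~Algorithm (DCA), which keeps the constraints in its subproblems, are shown to follow an explicit scalar recursion. This recursion accounts for the columns selected in error in the first step, and it decides whether DCA reaches the global minimizer or stalls. An augmented Lagrangian method with the same linearization and a slowly growing penalty parameter is proven to avoid these errors and to need strictly fewer measurements. For $k$ Gaussian amplitudes and $K=k$, the threshold of DCA is about $1.03\,k\log(n/k)$, whereas about $0.43\,k\log(n/k)$ measurements suffice after augmentation. Over all amplitude distributions the gain is unbounded, and its largest possible order is determined.
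\end{abstract}

\section{Introduction}

Let $\bar x\in\R^n$ have $k$ nonzero entries, and let $b=A\bar x$ with $A\in\R^{m\times n}$ and $m\ll n$. This paper is about the DC~program
\begin{equation}\label{eq:P}
\min_{x\in\R^n} f(x):=\|x\|_1-\|x\|_{[K]}\quad\text{s.t.}\quad Ax=b, \tag{P}
\end{equation}
where $K\ge k$ and $\|x\|_{[K]}$ is the sum of the $K$ largest absolute entries of $x$. The objective is nonnegative and vanishes precisely on the vectors with at most $K$ nonzero entries. Thus $\bar x$ is the only global minimizer whenever any $K+k$ columns of $A$ are linearly independent. The DC~formulation comes from \cite{GTT}; in statistics, $f$ is known as the trimmed lasso \cite{BCM,ABN}.

Once the concave part of $f$ has been linearized, there are two ways to treat the constraint. The DC~Algorithm (DCA, \cite{PDLT}) keeps it in every subproblem. Kanzow and Neder \cite{KN} move it into an augmented Lagrangian. They prove subsequential convergence to a generalized KKT~point for general nonsmooth DC~programs with convex constraints, and they compare both approaches numerically on \eqref{eq:P}, where DCA is mostly ahead. Their paper ends by asking for guarantees beyond criticality. One line of work in this direction computes d-stationary points \cite{PRA,FY,LHP}. However, \eqref{eq:P} has non-global local minimizers, so no stationarity concept tells us when the signal is found. We ask when these methods reach the \emph{global} minimizer, and whether the treatment of the constraint changes the answer.

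The benchmark is basis pursuit, that is, minimization of $\|x\|_1$ subject to $Ax=b$. For Gaussian $A$ and $k/n\to0$ it needs $(2+o(1))k\log(n/k)$ measurements \cite{DT}. Less is known about sequences of convex programs, since each of them depends on $A$ through the earlier ones. Iterative $\ell_1$ methods are shown in \cite{YX} to inherit recovery guarantees of basis pursuit. In \cite{WY}, indices detected in one step are exempted from the penalty in the next, and the analysis rests on a truncated null space property. A two-step reweighted scheme is proven in \cite{KXAH} to improve strictly on basis pursuit, without its threshold being identified. For \eqref{eq:P}, the experiments in \cite{ABN} show DC~methods getting trapped where a homotopy succeeds. To our knowledge, the threshold of DCA for \eqref{eq:P} was not known.

We determine it for $m\sim2\alpha k\log(n/k)$. The first step of DCA is basis pursuit. When this fails, its solution has far more than $K$ nonzero entries, and the next linearization exempts a number of order $k$ of wrong columns from the penalty. These columns have been selected for their correlation with the unrecovered part of the signal, so they absorb some of it in every later step. We compute this effect exactly and obtain a scalar recursion for the whole run (Theorem~\ref{thm:dca}). If the logarithm of the amplitudes has a log-concave density, the recursion yields a sharp threshold $\aD$.

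We then show that the augmented Lagrangian method, with classical multiplier updates and a penalty parameter that starts small and grows slowly, selects only $o(k)$ wrong columns on its way to a neighborhood of $\bar x$. It can be made to converge to $\bar x$ for every $\alpha$ above an explicit constant $\alpha_*$ (Theorem~\ref{thm:alm}). By Theorem~\ref{thm:compare},
\[
\alpha_*<\aD<1\qquad\text{and}\qquad \aD\le 5\,\lambda^{1/3}\alpha_*^{2/3},\qquad\text{where }\lambda=\lim K/k .
\]
The last bound has the right order for power-law amplitudes, so the ratio $\aD/\alpha_*$ is unbounded. Moreover, DCA loses its whole advantage over basis pursuit as $\lambda\to\infty$, whereas $\alpha_*$ does not depend on $\lambda$. Augmentation therefore changes which instances are solved, and not only the cost of a subproblem.

Several ingredients have predecessors. Continuation in the penalty is a familiar device in sparse recovery \cite{WLZ,JJL}, and the multiplier method for $\ell_1$ minimization is known to pick up coefficients gradually \cite{ORXYY}. The constant $\alpha_*$ is not new either. It is what the state evolution for Bayesian approximate message passing in \cite{Tak} gives without noise, and a related ratio governs the greedy method of \cite{FRG}. State evolutions for sequences of convex programs in proportional dimensions are developed in \cite{CCPV}. What is new here is the exact treatment of the wrongly selected columns, the resulting threshold of DCA, and the separation between the two ways of handling the constraint.

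Our results are asymptotic and concern methods started at zero, with prescribed penalty parameters and no proximal term. For growing $k$, failure of DCA means that it stays away from $\bar x$ for any fixed number of iterations and meets its stopping test, for any fixed relative tolerance, at a wrong point. For fixed $k$ we also prove that it can be trapped forever (Proposition~\ref{prop:fixed}).

Section~\ref{sec:prelim} fixes the model and collects properties of Gaussian matrices, whose proof is deferred to Appendix~\ref{app}. Both methods are analyzed in Section~\ref{sec:alg} and compared in Section~\ref{sec:thresholds}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We first describe the sequence of problems under consideration and then state the only probabilistic result that we need.

\subsection{Setting and notation}

We write $\|\cdot\|$ for the Euclidean norm and $a_1,\dots,a_n$ for the columns of $A$. For an index set $W$, the symbols $W^c$, $\one_W$, $x_W$ and $A_W$ denote its complement, its indicator vector, and the restrictions of $x$ and $A$ to it. Put
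\[
S:=\supp\bar x,\qquad L:=\log(n/k),\qquad R:=\sqrt{m/(2L)} .
\]
All data depend on $n$, and limits refer to $n\to\infty$ unless stated otherwise.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item[(A1)] We have $k/n\to0$, $K\ge k$, $K/k\to\lambda\in[1,\infty)$ and $m/(2kL)\to\alpha\in(0,1)$. The entries of $A$ are independent $N(0,1/m)$ variables, and $\bar x$ is deterministic.
\item[(A2)] The empirical distribution of $(|\bar x_i|)_{i\in S}$ converges, together with its second moment, to that of a random variable $X$ with $\E X^2<\infty$. The function $\Pi(t):=\Prob(X\le t)$ is continuous, with $\Pi(0)=0$ and $\Pi(t)>0$ for $t>0$.
\end{enumerate}
\end{assumption}

These assumptions are in force throughout, except that Proposition~\ref{prop:fixed} drops (A2). They give $R^2/k\to\alpha$, $K=o(m)$ and $m=o(n)$. In particular, $\bar x$ is almost surely the only global minimizer of \eqref{eq:P} for large $n$. The range $\alpha<1$ is the one in which basis pursuit fails. Amplitudes drawn independently from the law of $X$ are covered by conditioning. Changing signs of columns, we may and do assume $\bar x\ge0$.

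The abbreviation w.h.p.\ means with probability tending to one. For vectors we write
\[
u\simeq v\quad:\Longleftrightarrow\quad\|u-v\|=o(\sqrt k).
\]
For vectors with entries in $\{-1,0,1\}$, this says that they differ in $o(k)$ places. Define $\theta>0$, $\xi\in\R^n$ and $D(t)$ by
\begin{equation}\label{eq:theta}
\E\min\{X/\theta,1\}^2=\alpha,\qquad \xi_i:=\min\{\bar x_i/\theta,1\},\qquad D(t):=\{i\mid \bar x_i>t\}.
\end{equation}
Then $\|\xi\|/R\to1$, and $\alpha\mapsto\theta$ is a continuous decreasing bijection from $(0,1)$ onto $(0,\infty)$. Finally, let
\begin{equation}\label{eq:alphastar}
H(t):=\frac{\E[X^2;\,X\le t]}{t^2},\qquad \alpha_*:=\max_{t>0}H(t).
\end{equation}
The maximum exists and lies in $(0,1)$, because $H$ is continuous, satisfies $0<H<1$, and tends to zero at both ends of $(0,\infty)$.

For $x\in\R^n$, choose $K$ indices with the largest values $|x_i|$, and let $s(x)$ equal $\sign(x_i)$ at these indices and zero elsewhere. Here $\sign(0)=0$. Then $s(x)$ is a subgradient of $\|\cdot\|_{[K]}$ at $x$, and $s(x)^Tx=\|x\|_{[K]}$. Since $\|\cdot\|_{[K]}\le\sqrt K\|\cdot\|$, we have
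\begin{equation}\label{eq:select}
\|z\|_{[K]}-s(x)^Tz\le2\sqrt K\,\|x-z\|\qquad\forall z\in\R^n .
\end{equation}
For $s\in\{-1,0,1\}^n$, the linearized objective is $\psi_s(x):=\|x\|_1-s^Tx\ge0$. It satisfies
\begin{equation}\label{eq:subdiff}
p\in\partial\psi_s(x)\quad\Longleftrightarrow\quad\|s+p\|_\infty\le1\ \text{ and }\ p^Tx=\psi_s(x),
\end{equation}
and in this case $p^Tz\le\psi_s(z)$ for all $z$.

\subsection{Gaussian matrices with selected columns}

The columns of $A_S$ are nearly orthonormal. This is no longer true after adding columns that were chosen for their correlation with $A\xi$. The next lemma shows that the deviation is described by a matrix of rank one.

\begin{definition}\label{def:aligned}
A sequence of vectors $\sigma\in\{-1,0,1\}^n$ is called \emph{aligned} if $F:=\supp\sigma$ is disjoint from $S$, has at most $K$ elements, and $\max_{i\in F}|a_i^TA\xi-\sigma_i|\to0$. The choice $\sigma=0$ is allowed. We associate with $\sigma$
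\[
W:=S\cup F,\qquad M:=I+R^{-2}\xi\sigma^T .
\]
\end{definition}

Since $\sigma^T\xi=0$, we have $M^{-1}=I-R^{-2}\xi\sigma^T$. Both $M$ and $M^{-1}$ have bounded operator norm.

\begin{lemma}\label{lem:gauss}
There are a constant $C$ and sets $\Omega_n\subseteq\R^{m\times n}$ with $\Prob(A\in\Omega_n)\to1$ such that the following holds along every sequence of matrices $A\in\Omega_n$, uniformly in $d\in\R^n$ and $y\in\R^m$.
\begin{enumerate}
\item[(i)] For all index sets $V$ with $|V|\le3K$,
\[
\|d\|\le C\Big(\|Ad\|+\frac{\|d_{V^c}\|_1}{\sqrt k}\Big)\qquad\text{and}\qquad\|A_V\|\le C .
\]
\item[(ii)] $\|y\|\le(1+o(1))\,R\,\|A^Ty\|_{[m]}/m$.
\item[(iii)] If $\sigma$ is aligned, then
\[
\|Ad\|+\frac{\|d_{W^c}\|_1}{R}\ge(1-o(1))\|Md\|,
\]
and $\|Ad\|=(1+o(1))\|Md\|$ whenever $d_{W^c}=0$. In particular, $\|A_S^TA_S-I\|\to0$.
\end{enumerate}
\end{lemma}

Part (ii) is a sharp dual form of the quotient property \cite{Woj}. For $\sigma=0$, part (iii) is a restricted eigenvalue inequality in the manner of \cite{RWY}. What matters below is that $\sigma$ may depend on $A$ in an arbitrary way.

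From now on we argue deterministically along an arbitrary sequence $A\in\Omega_n$, with arbitrary choices of minimizers and arbitrary breaking of ties. A limit obtained in this way holds in probability, uniformly over these choices.

\section{The algorithm and its convergence properties}\label{sec:alg}

Both methods fit into one scheme if the penalty parameter may be infinite. We use the convention $1/\infty=0$.

\begin{algo}\label{alg}\hfill
\begin{enumerate}
\item[(S.0)] Choose $\beta\in[0,1]$ and $\rho_0,\rho_1,\ldots\in(0,\infty]$, all independent of $n$. Set $x^0:=0$, $y^0:=0$, $j:=0$.
\item[(S.1)] Set $s^j:=s(x^j)$.
\item[(S.2)] If $\rho_j<\infty$, compute
\begin{align*}
x^{j+1}&\in\argmin_x\Big\{\psi_{s^j}(x)+\beta(y^j)^T(b-Ax)+\frac{\rho_j}{2}\|b-Ax\|^2\Big\},\\
y^{j+1}&:=\beta y^j+\rho_j(b-Ax^{j+1}).
\end{align*}
If $\rho_j=\infty$, compute $x^{j+1}\in\argmin\{\psi_{s^j}(x)\mid Ax=b\}$ and a Lagrange multiplier $y^{j+1}$.
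\item[(S.3)] Increase $j$ by one and return to (S.1).
\end{enumerate}
\end{algo}

The choice $\rho_j\equiv\infty$ is DCA. For finite $\rho_j$, the subproblem is that of \cite{KN} without its proximal term. The value $\beta=1$ gives the classical multiplier update, and $\beta=0$ gives the zero multiplier estimates that the rule of \cite{KN} produces from a zero initial value. The subproblems are convex, piecewise linear-quadratic and bounded below, hence solvable. In all cases,
\begin{equation}\label{eq:opt}
A^Ty^{j+1}\in\partial\psi_{s^j}(x^{j+1}),\qquad b-Ax^{j+1}=\frac{y^{j+1}-\beta y^j}{\rho_j}.
\end{equation}
If $\|s\|_1\le K$ and $A^Ty\in\partial\psi_s(x)$, then $\|A^Ty\|_{[m]}\le m+K$ by \eqref{eq:subdiff}. Lemma~\ref{lem:gauss}(ii) therefore gives
\begin{equation}\label{eq:ybound}
\|y\|\le(1+o(1))R .
\end{equation}
As $\alpha<1$, we have $\|y^j\|\le\sqrt k$ for all $j$ once $n$ is large. A safeguard that admits this ball is thus never active.

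We begin with the behavior near the signal.

\begin{lemma}\label{lem:local}
There are $\varepsilon_0,C_0>0$ such that, for all large $n$ and all $j$,
\[
\|x^j-\bar x\|\le\varepsilon_0\sqrt k\quad\Longrightarrow\quad\|x^{j+1}-\bar x\|\le C_0\sqrt k/\rho_j .
\]
\end{lemma}

\begin{proof}
Let $s:=s^j$, $U:=\{i\in S\mid s_i\ne1\}$, $V:=S\cup\supp s$ and $d:=x^{j+1}-\bar x$. Since $\|\bar x\|_{[K]}=\|\bar x\|_1$, inequality \eqref{eq:select} gives $\sum_{i\in U}\bar x_i\le2\varepsilon_0\sqrt{Kk}$. For every $t>0$ it follows that $|U|/k\le\Pi(t)+2\varepsilon_0\sqrt\lambda/t+o(1)$. Choosing first $t$ and then $\varepsilon_0$ small, we ensure $|U|\le k/(16C^2)$.

Comparing coordinates and then using \eqref{eq:opt}, we obtain
\[
\|d_{V^c}\|_1-2\sqrt{|U|}\,\|d\|\le\psi_s(x^{j+1})-\psi_s(\bar x)\le(y^{j+1})^TAd\le\sqrt k\,\|Ad\|.
\]
Lemma~\ref{lem:gauss}(i) now yields $\|d\|\le2C\|Ad\|+\frac12\|d\|$. By \eqref{eq:opt}, $\|Ad\|\le2\sqrt k/\rho_j$. Hence $C_0:=8C$ works.
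\end{proof}

The next lemma is our main tool. It says that the columns outside $W$ act together like the constraint $\|y\|\le R$ on the multiplier, while the columns in $W$ act like the matrix $M$. It is therefore enough to solve the optimality conditions of this small model.

\begin{lemma}\label{lem:step}
Fix $\rho\in(0,\infty]$ and a real number $\vartheta\ge1/\rho$. Let $\sigma$ be aligned, $D\subseteq S$ and $\hat s:=\one_D+\sigma$. Let $u,w,p$ be vectors supported in $W$ with norms $O(\sqrt k)$, put $\hat x:=u-\vartheta w$, and suppose that
\begin{equation}\label{eq:cert}
p\in\partial\psi_{\hat s}(\hat x),\qquad M^TMw\simeq p,\qquad \|Mw\|/R\to\kappa\in(0,1],
\end{equation}
where $\kappa=1$ if $\vartheta>1/\rho$. Let $s\in\{-1,0,1\}^n$, $x$ and $y$ satisfy
\[
\|s\|_1\le K,\qquad s\simeq\hat s,\qquad A^Ty\in\partial\psi_s(x),\qquad A(u-x)\simeq y/\rho .
\]
Then the following statements hold.
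\begin{enumerate}
\item[(a)] There is a bounded sequence $\vartheta'\ge0$ with $x\simeq u-\vartheta'w$, and
\[
\Delta:=\sum_{i\in W}\big(|x_i|-(\hat s_i+p_i)x_i\big)=o(k).
\]
\item[(b)] Suppose also that $\vartheta>0$ and that, for some fixed $\delta>0$ and all large $n$, the set $I:=\{i\in W\mid|\hat s_i+p_i|\le1-\delta\}$ satisfies $\|u_I\|_1\ge\delta k$. Then $x\simeq\hat x$ and $y\simeq Aw$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ybound} and Lemma~\ref{lem:gauss}(i), the vectors $y$, $Au$ and $Ax$ have norms $O(\sqrt k)$. With $V:=W\cup\supp s$, we get $\|x_{V^c}\|_1\le\psi_s(x)=y^TAx=O(k)$. Lemma~\ref{lem:gauss}(i), applied to $u-x$, gives $\|x\|=O(\sqrt k)$. Consequently, $\psi_s$ and $\psi_{\hat s}$ differ by $o(k)$ at both $x$ and $\hat x$.

We estimate $\psi_{\hat s}(x)$ from both sides. From $Ax\simeq A\hat x+\vartheta Aw-y/\rho$ and $y^TA\hat x\le\psi_s(\hat x)$, we obtain
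\begin{equation}\label{eq:upper}
\psi_{\hat s}(x)\le\psi_{\hat s}(\hat x)+\vartheta\,y^TAw-\|y\|^2/\rho+o(k).
\end{equation}
Put $\eta:=Mw$ and $z:=M(u-x)$, so that $M(x-\hat x)=\vartheta\eta-z$. By \eqref{eq:subdiff} and \eqref{eq:cert},
\begin{align*}
\psi_{\hat s}(x)&=\Delta+p^Tx+\|x_{W^c}\|_1\\
&=\Delta+\psi_{\hat s}(\hat x)+\vartheta\|\eta\|^2-\eta^Tz+\|x_{W^c}\|_1+o(k).
\end{align*}
Lemma~\ref{lem:gauss}(iii) with $d=u-x$ shows
\[
\|x_{W^c}\|_1\ge\kappa\|x_{W^c}\|_1\ge\|\eta\|\big(\|z\|-\|y\|/\rho\big)-o(k).
\]
Inserting the last two displays into \eqref{eq:upper} and rearranging gives
\begin{multline}\label{eq:five}
\Delta+\big(\|\eta\|\|z\|-\eta^Tz\big)+\vartheta\big(\|\eta\|\|y\|-y^TAw\big)\\
+\Big(\vartheta-\frac1\rho\Big)\|\eta\|\big(\|\eta\|-\|y\|\big)+\frac1\rho\big(\|\eta\|-\|y\|\big)^2\le o(k).
\end{multline}
The first, second and fifth terms are nonnegative. The third is at least $-o(k)$, because $\|Aw\|=(1+o(1))\|\eta\|$. The fourth vanishes unless $\kappa=1$, and in that case it is at least $-o(k)$ by \eqref{eq:ybound}. Hence each of the five terms is $o(k)$.

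For $\vartheta':=\|z\|/\|\eta\|$ we have $\|z-\vartheta'\eta\|^2=2\vartheta'(\|\eta\|\|z\|-\eta^Tz)=o(k)$. Multiplication by $M^{-1}$ proves (a).

In the situation of (b), at least one of the coefficients $\vartheta-1/\rho$ and $1/\rho$ is positive. Thus $\|y\|=\|\eta\|+o(\sqrt k)$, and the third term in \eqref{eq:five} gives $y\simeq Aw$. For $i\in I$ we have $\hat x_i=0$ by \eqref{eq:subdiff}, so $u_i-\vartheta'w_i=(1-\vartheta'/\vartheta)u_i$. Since $\delta\|x_I\|_1\le\Delta$ and $|I|=O(k)$, part (a) yields $|1-\vartheta'/\vartheta|\,\|u_I\|_1=o(k)$. Hence $\vartheta'\to\vartheta$ and $x\simeq\hat x$.
\end{proof}

We now introduce the recursion for DCA. Its state is a level $t\in(0,\theta]$. In this state the linearization contains the correct indices $D(t)$ and about $\phi(t)k$ wrong ones, where
\[
\phi(t):=\lambda-1+\Pi(t)>0 .
\]
For $\tau\ge0$, reading $\min\{X/0,1\}$ as $1$, let
\begin{align}
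\omega(t,\tau)&:=\frac{1}{\alpha\theta}\,\E\big[X\min\{X/\tau,1\};\,X\le t\big],\label{eq:omega}\\
\Gamma(t,\tau)&:=\E\big[\min\{X/\tau,1\}^2;\,X\le t\big]+\phi(t)\,\omega(t,\tau)^2 .\label{eq:Gamma}
\end{align}
The quantity $k\Gamma$ will be the squared norm of the multiplier, and the last term in \eqref{eq:Gamma} is the contribution of the wrong columns. The function $\Gamma$ is continuous, nondecreasing in $t$, and strictly decreasing in $\tau$ with limit zero. The product $\tau\omega(t,\tau)$ is continuous and nondecreasing in both variables. Therefore
\begin{equation}\label{eq:T}
\tau(t):=\min\{\tau\ge0\mid\Gamma(t,\tau)\le\alpha\},\qquad T(t):=\tau(t)\big(1+\omega(t,\tau(t))\big)
\end{equation}
are continuous and nondecreasing on $(0,\theta]$. Both vanish near zero, since $\Gamma(t,0)\to0$ as $t\to0$. The recursion is
\begin{equation}\label{eq:rec}
t_1:=\theta,\qquad t_{j+1}:=\min\{t_j,T(t_j)\},
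\end{equation}
and it stops when it reaches zero.

\begin{theorem}\label{thm:dca}\hfill
\begin{enumerate}
\item[(a)] If $T(t)<t$ for all $t\in(0,\theta]$, then there is a constant $J$ such that, w.h.p., DCA satisfies $x^j=\bar x$ for all $j\ge J$.
\item[(b)] Otherwise there is $c_0>0$ such that the iterates of DCA have the following two properties. For every fixed $j$, w.h.p.\ $\|x^j-\bar x\|\ge c_0\sqrt k$. For every $\varepsilon>0$ there is a fixed $j$ such that w.h.p.\ $\|x^{j+1}-x^j\|\le\varepsilon\sqrt k$.

Moreover, there is $\bar\rho<\infty$ such that both properties also hold for Algorithm~\ref{alg} with $\beta=0$ and any parameters $\rho_j\ge\bar\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The recursion.} As long as $t_j>0$, put $\tau_j:=\tau(t_j)$, $\omega_j:=\omega(t_j,\tau_j)$, $\phi_j:=\phi(t_j)$ and
\[
\gamma_j:=\Big(1+\frac{\phi_j\tau_j\omega_j}{\alpha\theta}\Big)^{-1},\qquad\vartheta_j:=\gamma_j\tau_j,\qquad c_j:=\gamma_j\tau_j\omega_j .
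\]
We have $\tau_1\omega_1\le\theta H(\theta)/\alpha\le\theta$ by \eqref{eq:theta}. Since $\tau_j\omega_j$ is nonincreasing in $j$, induction gives
\begin{equation}\label{eq:order}
\tau_j\omega_j\le t_{j+1}.
\end{equation}
In case (a), a positive limit of $(t_j)$ would be a fixed point of $T$. Hence $t_j=0$ after finitely many steps, because $T$ vanishes near zero. In case (b), pick $\underline t\in(0,\theta]$ with $T(\underline t)\ge\underline t$. Then $t_j\ge\underline t$ and $\tau_j\ge\tau(\underline t)>0$ for all $j$, and all the above sequences have positive limits. Choose $\bar\rho$ with $1/\bar\rho<\min\{\theta,\inf_j\vartheta_j\}$.

For all methods in the theorem, \eqref{eq:opt} reads $A(\bar x-x^{j+1})=y^{j+1}/\rho_j$. We prove by induction that, as long as $t_j>0$,
\begin{equation}\label{eq:ind}
s^j\simeq\one_{D(t_j)}+\sigma^j,\qquad\sigma^j\text{ is aligned},\qquad\|\sigma^j\|_1/k\to\phi_j .
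\end{equation}

\emph{Step 2: The first iterate.} Apply Lemma~\ref{lem:step} with $\hat s=0$, $u=\bar x$, $w=p=\xi$ and $\vartheta=\theta$. Here $\hat x_i=(\bar x_i-\theta)_+$, and the indices with $0<\bar x_i\le\theta/2$ verify the hypothesis of part (b). Thus $x^1\simeq\hat x$ and $y^1\simeq A\xi$. It follows that $A_S^Ty^1\simeq\xi_S$ and
\[
\|x^1\|_1=(y^1)^TAx^1=\|\hat x\|_1+(\theta-1/\rho_0)R^2+o(k).
\]
So $x^1-\hat x$ has $\ell_1$-norm at least a constant times $k$, but Euclidean norm $o(\sqrt k)$. By the Cauchy--Schwarz inequality, $x^1$ has more than $K$ nonzero entries for large $n$. Hence $\|s^1\|_1=K$.

By \eqref{eq:select} with $z=\hat x$ and the continuity of $\Pi$, we have $s^1_i=1$ for all but $o(k)$ indices of $D(\theta)$. On $\supp s^1$, optimality gives $a_i^Ty^1=s_i^1$. As $A_S^Ty^1\simeq\xi_S$, only $o(k)$ indices of $S\setminus D(\theta)$ belong to $\supp s^1$. For $F:=\supp s^1\setminus S$, Lemma~\ref{lem:gauss}(i) gives
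\[
\|A_F^TA\xi-s^1_F\|=\|A_F^T(A\xi-y^1)\|=o(\sqrt k).
\]
After deleting $o(k)$ indices from $F$, the entries of this difference tend to zero uniformly. The restriction $\sigma^1$ of $s^1$ to the remaining indices is aligned. Counting entries proves \eqref{eq:ind} for $j=1$.

\emph{Step 3: A later subproblem.} Assume \eqref{eq:ind}, and drop the index $j$ from $t,\tau,\omega,\phi,\gamma,\vartheta,c,\sigma$. Let $U:=S\setminus D(t)$ and $F:=\supp\sigma$. Define
\[
p_i:=\begin{cases}\min\{\bar x_i/\tau,1\},&i\in U,\\0,&i\notin U,\end{cases}
\qquad w:=p-\omega\sigma+\frac{\phi\omega}{\alpha}\,\xi .
\]
Since $|F|/R^2\to\phi/\alpha$, we have $Mw\simeq p-\omega\sigma$. Since $\xi_i=\bar x_i/\theta$ on $U$, we have $\xi^Tp/R^2\to\omega$. Consequently,
\[
M^TMw\simeq p,\qquad\|Mw\|^2/R^2\to\Gamma(t,\tau)/\alpha\in(0,1],
\]
and the last limit is $1$ if $\tau>0$. The identity $\vartheta\phi\omega/\alpha=(1-\gamma)\theta$ shows that $\hat x:=\bar x-\vartheta w$ has the entries
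\begin{equation}\label{eq:xhat}
\hat x_i=\begin{cases}
\bar x_i-(1-\gamma)\min\{\bar x_i,\theta\}\ \ge\gamma\bar x_i,&i\in D(t),\\
\gamma(\bar x_i-\tau)_+,&i\in U,\\
c\,\sigma_i,&i\notin S.
\end{cases}
\end{equation}
Hence $p\in\partial\psi_{\hat s}(\hat x)$ for $\hat s=\one_{D(t)}+\sigma$, and Lemma~\ref{lem:step} applies with $u=\bar x$.

If $\tau>0$, the indices with $0<\bar x_i\le\min\{t,\tau/2\}$ verify the hypothesis of part (b), so $x^{j+1}\simeq\hat x$.

The value $\tau=0$ occurs only in case (a), where $\rho_j=\infty$. Then $p_i=1$ and $w_i\ge1$ on $U$. Part (a) of the lemma gives $x^{j+1}\simeq\bar x-\vartheta'w$ and $\sum_{i\in U}(-x_i^{j+1})_+=o(k)$. Therefore $\sum_{i\in U}(\vartheta'-\bar x_i)_+=o(k)$. As $\Pi$ is positive on $(0,\infty)$, this forces $\vartheta'\to0$, so $x^{j+1}\simeq\bar x$.

\emph{Step 4: The next linearization.} Let $\tau>0$, so that $c>0$ and $t_{j+1}>0$. By \eqref{eq:order} and \eqref{eq:xhat}, for $i\in S$ with $\bar x_i\ne t_{j+1}$ the numbers $\hat x_i-c$ and $\bar x_i-t_{j+1}$ have the same sign, and
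\begin{equation}\label{eq:margin}
|\hat x_i-c|\ge\min\{c,\ \gamma|\bar x_i-t_{j+1}|\}.
\end{equation}
At most $K$ entries of $\hat x$ exceed $c$ in modulus, and at least $|D(t)|+|F|=K+o(k)$ have modulus at least $c$. Hence $\|\hat x\|_{[K]}\ge\sum_i(|\hat x_i|-c)_++cK-o(k)$. With $s:=s^{j+1}$, inequality \eqref{eq:select} becomes
\[
c\,(K-\|s\|_1)+\sum_{i=1}^n\big[(|\hat x_i|-c)_++c|s_i|-s_i\hat x_i\big]\le o(k).
\]
All terms are nonnegative. For $i\notin S$, the bracket is at least $c$ unless $s_i\in\{0,\sigma_i\}$. For $i\in S$, it is at least the right-hand side of \eqref{eq:margin} unless $s_i=(\one_{D(t_{j+1})})_i$. Since $\Pi$ is continuous, there are only $o(k)$ exceptional indices, and $\|s\|_1=K-o(k)$. Let $\sigma^{j+1}$ be the restriction of $\sigma^j$ to the indices where it agrees with $s$. Then \eqref{eq:ind} holds for $j+1$.

\emph{Step 5: Conclusion.} In case (a), some $\tau_j$ vanishes. Step~3 gives $x^{j+1}\simeq\bar x$, and Lemma~\ref{lem:local} shows that all later iterates equal $\bar x$.

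In case (b), put $t_0:=\min\{\underline t,\tau(\underline t)\}>0$. Each vector $\hat x$ from Steps 2 and 3 vanishes at the indices with $0<\bar x_i\le t_0$. The first property therefore holds with $c_0^2:=\frac12\E[X^2;X\le t_0]$. For the second, write the first two lines of \eqref{eq:xhat} as $\hat x_i=\bar x_i-e_j(\bar x_i)$. Then
\[
\frac{\|x^{j+2}-x^{j+1}\|^2}{k}\to\E\big(e_{j+1}(X)-e_j(X)\big)^2+\phi_{j+1}(c_{j+1}-c_j)^2+(\phi_j-\phi_{j+1})c_j^2 .
\]
As $j\to\infty$, the variables $e_j(X)$ are uniformly bounded and converge almost surely. So the right-hand side tends to zero.
\end{proof}

Part (b) leaves room for $o(k)$ exchanges of indices per iteration. When $k$ is fixed there is no such room, and the failure is permanent.

\begin{proposition}\label{prop:fixed}
Assume (A1), with $k$, $K$ and the nonzero entries of $\bar x$ fixed. Define $\theta,\omega,\Gamma$ as above, with $X$ uniformly distributed on these $k$ entries. Suppose that no entry equals $\theta$, and that some $\tau>\min_{i\in S}\bar x_i$ satisfies $\Gamma(\theta,\tau)=\alpha$ and $\tau(1+\omega(\theta,\tau))>\theta$. Then, w.h.p., all iterates $x^j$ of DCA with $j\ge2$ are local but not global minimizers of \eqref{eq:P}.
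\end{proposition}

\begin{proof}
The proofs of Lemmas~\ref{lem:gauss} and~\ref{lem:step} use only (A1) and $\|\xi\|/R\to1$. The relation $\simeq$ now means that the difference tends to zero. Since $\alpha<1$, the number $\theta$ is still well defined and exceeds the smallest nonzero entry of $\bar x$. This entry verifies the hypothesis of Lemma~\ref{lem:step}(b) in the first two iterations.

Step~2 above thus gives $s^1=\one_{D(\theta)}+\sigma$ for large $n$, where $\sigma$ is aligned and has $k\phi(\theta)>0$ nonzero entries. By Step~3, every solution $x$ of the second subproblem satisfies $x-\hat x\to0$, with $\hat x$ from \eqref{eq:xhat} and $t=\theta$. On $\supp s^1$, the entries of $\hat x$ have the signs $s^1$ and modulus at least $c$. All other moduli are below $c$ by a fixed amount. Hence $s(\cdot)=s^1$ and $f=\psi_{s^1}$ near $x$. So $x$ is a local minimizer of \eqref{eq:P}, and the subproblem never changes again. Finally, $x\ne\bar x$ because $x$ is nonzero on $\supp\sigma$.
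\end{proof}

If the entries are drawn from a law satisfying (A2) with $T(\theta)>\theta$, then the law of large numbers shows that these hypotheses hold with probability tending to one as $k\to\infty$ and $K/k\to\lambda$.

Wrong columns entered in Step~2 because the multiplier reached the norm $R$. Our second main result shows that a small and slowly growing penalty parameter keeps it strictly below this value.

\begin{theorem}\label{thm:alm}
Let $\beta\in[0,1]$, let $\rho_j\le\rho_{j+1}\le q\rho_j<\infty$ for all $j$, and suppose that
\begin{equation}\label{eq:gentle}
q\sqrt{\alpha_*}+\rho_0\sqrt{\E X^2}<\sqrt\alpha .
\end{equation}
Then, for every fixed $j$, the number of nonzero entries of $x^j$ outside $S$ is $o(k)$ in probability. Furthermore, the following statements hold.
\begin{enumerate}
\item[(a)] If $\rho_j\to\infty$, there is a constant $J$ such that, w.h.p., $\|x^{j+1}-\bar x\|\le C_0\sqrt k/\rho_j$ for all $j\ge J$. In particular, w.h.p.\ the whole sequence converges to $\bar x$.
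\item[(b)] If $\beta=1$, there is a constant $J$ such that, w.h.p., a single DCA step from $x^J$ returns $\bar x$. This includes the case of a constant penalty parameter.
\end{enumerate}
\end{theorem}

For every $\alpha>\alpha_*$, condition \eqref{eq:gentle} holds for $\rho_j=\rho_0q^j$ with $\rho_0>0$ and $q-1>0$ small enough. The convergence in (a) is then linear.

\begin{proof}
\emph{Step 1: The model multipliers.} Put $r_0:=0$ and $r_{j+1}:=\beta r_j+\rho_j$. This sequence is nondecreasing, and the formula $r_{j+1}=\sum_{l\le j}\beta^{j-l}\rho_l$ gives $r_{j+1}\le qr_j+\rho_0$. Define
\[
D_j:=\{i\mid r_j\bar x_i>1\},\qquad p^0:=0,\qquad
p_i^{j+1}:=\begin{cases}\min\{r_{j+1}\bar x_i,1\},&i\notin D_j,\\0,&i\in D_j.\end{cases}
\]
By \eqref{eq:alphastar} and \eqref{eq:gentle},
\begin{equation}\label{eq:inside}
0<\lim\frac{\|p^{j+1}\|}{\sqrt k}\le(qr_j+\rho_0)\sqrt{\E[X^2;\,r_jX\le1]}\le q\sqrt{\alpha_*}+\rho_0\sqrt{\E X^2}<\sqrt\alpha .
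\end{equation}
We show by induction that $s^j\simeq\one_{D_j}$ and $y^j\simeq Ap^j$. Both relations are trivial for $j=0$.

\emph{Step 2: The subproblem.} Apply Lemma~\ref{lem:step} with
\[
\sigma=0,\quad D=D_j,\quad u=\bar x+\beta p^j/\rho_j,\quad w=p=p^{j+1},\quad\vartheta=1/\rho_j .
\]
For $i\notin D_j$ we have $p_i^j=r_j\bar x_i$, hence $\hat x_i=(r_{j+1}\bar x_i-1)_+/\rho_j$. For $i\in D_j$ we have $\hat x_i=u_i\ge\bar x_i$. Together with \eqref{eq:inside}, this verifies \eqref{eq:cert} with $\kappa<1$. Moreover, $A(u-x^{j+1})\simeq y^{j+1}/\rho_j$ by \eqref{eq:opt}. The indices with $0<r_{j+1}\bar x_i\le1/2$ verify the hypothesis of part (b). Thus $x^{j+1}\simeq\hat x$ and $y:=y^{j+1}\simeq Ap$.

\emph{Step 3: The support.} We claim that only $o(k)$ indices $i\notin S$ satisfy $|a_i^Ty|=1$. Otherwise, along a subsequence, there are $\delta\in(0,1)$ and a set $N$ of $\lceil\delta k\rceil$ such indices. For a small fixed $\varepsilon>0$, let $z_i:=\varepsilon a_i^Ty$ on $N$ and $z_i:=0$ elsewhere. Lemma~\ref{lem:gauss}(i) and (iii) give
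\begin{align*}
\|y-Az\|^2&\le\|p\|^2-2\varepsilon|N|+C^2\varepsilon^2|N|+o(k),\\
\|y-Az\|&\ge\|p\|-\varepsilon|N|/R-o(\sqrt k)>0 .
\end{align*}
Squaring the second line and comparing yields $2(1-\kappa)\le C^2\varepsilon$, which is false for small $\varepsilon$. This proves the claim.

Since $A_S^Ty\simeq p_S$ and $\Pi$ is continuous, only $o(k)$ indices of $S\setminus D_{j+1}$ satisfy $|a_i^Ty|=1$ either. By \eqref{eq:opt}, $x_i^{j+1}\ne0$ requires $s_i^j\ne0$ or $|a_i^Ty|=1$. So $x^{j+1}$ has only $o(k)$ nonzero entries outside $D_{j+1}$. As $\lim|D_{j+1}|/k<1$, it has fewer than $K$ nonzero entries in total, and $s^{j+1}=\sign(x^{j+1})$. Finally, $x^{j+1}\simeq\hat x$ shows that all but $o(k)$ of its entries on $D_{j+1}$ are positive. This completes the induction.

\emph{Step 4: Conclusion.} In both (a) and (b) we have $r_j\to\infty$ as $j\to\infty$. By Step~2, for $j\ge2$,
\[
\limsup_{n\to\infty}\frac{\|x^{j+1}-\bar x\|}{\sqrt k}\le\lim_{n\to\infty}\frac{\|p^j\|+\|p^{j+1}\|}{\rho_j\sqrt k}\le\frac{2\sqrt{\Pi(1/r_{j-1})}}{\rho_0},
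\]
and the bound tends to zero as $j\to\infty$. Hence, for every sufficiently large fixed $J$, we have $\|x^J-\bar x\|\le\varepsilon_0\sqrt k$ for large $n$. Lemma~\ref{lem:local} gives (b). In case (a), take $J$ so large that also $C_0/\rho_J\le\varepsilon_0$. The same lemma then applies successively to all $j\ge J$.
\end{proof}

\section{Recovery thresholds and applications}\label{sec:thresholds}

We now evaluate the criterion of Theorem~\ref{thm:dca}. We say that DCA \emph{succeeds} at $\alpha$ in case (a) of that theorem and \emph{stalls} in case (b).

\subsection{Comparison of the two methods}

The hypothesis of the next result holds, for example, for Gaussian, Laplace, lognormal and symmetric uniform entries.

\begin{theorem}\label{thm:compare}
Suppose that $\log X$ has a log-concave density. Then there is a number $\aD$, depending only on $\lambda$ and the law of $X$, such that DCA stalls for $\alpha<\aD$ and succeeds for $\alpha>\aD$. It has the following properties.
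\begin{enumerate}
\item[(i)] $\alpha_*<\aD<1$, and $\aD\to1$ as $\lambda\to\infty$.
\item[(ii)] $\aD\le5\lambda^{1/3}\alpha_*^{2/3}$.
\item[(iii)] If $\Pi(t)=t^\nu$ on $[0,1]$ for some $\nu>0$, then $\alpha_*=\nu/(2+\nu)$ and
\[
\aD\ge\tfrac12\min\big\{1,\ \lambda^{1/3}\alpha_*^{2/3}\big\}.
\]
In particular, for $K=k$ the ratio $\aD/\alpha_*$ has the exact order $\nu^{-1/3}$ as $\nu\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z$ have the law of $X/\theta$ reweighted by $\min\{X/\theta,1\}^2/\alpha$. Fix $r\in(0,1]$ and $u\ge0$. Put $\chi(z):=\min\{1/u,1/z\}$ for $z\le r$ and $\chi(z):=0$ for $z>r$. Then
\[
\omega(r\theta,u\theta)=\E\chi(Z),\qquad\frac{\Gamma(r\theta,u\theta)}{\alpha}=\E\chi(Z)^2+\frac{\phi(r\theta)}{\alpha}\big(\E\chi(Z)\big)^2 .
\]
If $\ell$ is the density of $\log X$, then $\log Z$ has a density proportional to $\min\{e^v,1\}^2\ell(v+\log\theta)$. For $\theta'>\theta$, the ratio $\ell(v+\log\theta')/\ell(v+\log\theta)$ is nonincreasing in $v$ by log-concavity. So $Z$ decreases stochastically as $\theta$ grows, that is, as $\alpha$ decreases. Since $\chi$ is nonincreasing, the first expression above is nondecreasing in $\theta$ and the second is strictly increasing. Also, $u\chi$ is nondecreasing in $u$. By \eqref{eq:T}, the ratio $T(r\theta)/\theta$ is therefore nondecreasing in $\theta$, and strictly increasing where it is positive. Hence, if DCA stalls at some $\alpha$, it stalls at every smaller value. We let $\aD$ be the supremum of the values at which it stalls.

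(i) Let $t_*$ maximize $H$. At $\alpha=\alpha_*$, \eqref{eq:theta} gives $\theta\ge t_*$. For $t:=\min\{t_*,\theta\}$ we then have $\Gamma(t,t)>H(t)=\alpha$. By continuity, $\Gamma(t,t)>\alpha$ persists for slightly larger $\alpha$. It implies $T(t)\ge\tau(t)>t$, so $\aD>\alpha_*$.

As $\alpha\to1$, we have $\theta\to0$ and $\Gamma(\theta,0)\le\Pi(\theta)+\lambda\Pi(\theta)^2/\alpha^2\to0$. Then $T\equiv0$, so $\aD<1$. For fixed $\alpha$, on the other hand, $\Gamma(\theta,\theta)\ge(\lambda-1)H(\theta)^2/\alpha^2$ exceeds $\alpha$ for large $\lambda$, and DCA stalls.

(ii) Let $\alpha\ge5\lambda^{1/3}\alpha_*^{2/3}$, so that also $\alpha\ge5\alpha_*$. For $t\le\theta$ we have $\omega(t,t/2)\le2\alpha_*/\alpha\le2/5$ and
\[
\Gamma(t,t/2)\le4\alpha_*+\frac{4\lambda\alpha_*^2}{\alpha^2}\le\Big(\frac45+\frac4{125}\Big)\alpha<\alpha .
\]
Thus $\tau(t)\le t/2$ and $T(t)\le\frac t2(1+\frac25)<t$, so DCA succeeds.

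(iii) The density of $\log X$ is $\nu e^{\nu v}$ on $v<0$, which is log-concave. For $t\le1$ we have $H(t)=\frac{\nu}{2+\nu}\Pi(t)$, and $H$ decreases afterwards. This gives $\alpha_*$. By (i) it suffices to consider $\alpha\ge\alpha_*$, where $\theta\le1$. From $\alpha=H(\theta)+1-\Pi(\theta)$ we get $\Pi(\theta)\ge1-\alpha$ and $\phi(\theta)\ge\lambda(1-\alpha)$. Consequently,
\[
\Gamma(\theta,\theta)>\phi(\theta)\frac{H(\theta)^2}{\alpha^2}\ge\frac{\lambda(1-\alpha)^3\alpha_*^2}{\alpha^2}.
\]
The right-hand side is at least $\alpha$ if $\alpha\le\frac12\min\{1,\lambda^{1/3}\alpha_*^{2/3}\}$, and then DCA stalls.
\end{proof}

\subsection{Gaussian amplitudes}

Let $X$ be the modulus of a standard normal variable and $K=k$, as in the experiments of \cite{KN}. With $\pi(t):=\Pi'(t)$, all quantities are explicit:
\[
t^2H(t)=\Pi(t)-t\pi(t),\qquad
\tau\omega(t,\tau)=\frac{\Pi(\tau)-\tau\pi(t)}{\alpha\theta},
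\]
\[
\Gamma(t,\tau)=H(\tau)+\Pi(t)-\Pi(\tau)+\Pi(t)\,\omega(t,\tau)^2\qquad(0<\tau\le t).
\]
The function $H$ increases up to $t_*\approx1.37$ and then decreases, which gives $\alpha_*\approx0.214$.

If $\theta\le t_*$, the criterion of Theorem~\ref{thm:dca} only has to be checked at $t=\theta$. Indeed, fix the ratio $\tau/t$. The expectation in \eqref{eq:Gamma}, and that in \eqref{eq:omega} divided by $t$, both have the form $\E[(X/t)^2\chi(X/t)]$ with a nonincreasing function $\chi\ge0$ that vanishes beyond $1$. They are therefore positive mixtures of the values $H(vt)$, $v\le1$, and hence nondecreasing in $t\le t_*$. So $T(t)/t$ is nondecreasing on $(0,\theta]$. Numerical evaluation of the formulas gives
\[
\begin{array}{cccc}
\hline
\theta&\alpha&\tau(\theta)&T(\theta)\\ \hline
1.00&0.516&0.664&0.998\\
1.01&0.512&0.688&1.033\\ \hline
\end{array}
\]
Thus $\aD$ lies between the two listed values of $\alpha$. By the strict monotonicity in the proof of Theorem~\ref{thm:compare}, we have $T(\theta)>\theta$ for every $\alpha<\aD$. The remark after Proposition~\ref{prop:fixed} therefore applies in the whole range in which DCA stalls. In units of $k\log(n/k)$, the numbers of measurements are as follows.
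\begin{center}
\begin{tabular}{ll}
\hline
threshold of basis pursuit \cite{DT}&$2$\\
threshold of DCA&$2\aD\approx1.03$\\
sufficient for the augmented Lagrangian method&any value above $2\alpha_*\approx0.43$\\ \hline
\end{tabular}
\end{center}

This ranking does not conflict with the experiments in \cite{KN}. Their initial penalty parameter is $100^{0.9}\approx63$, whereas \eqref{eq:gentle} requires $\rho_0<1$. By Theorem~\ref{thm:dca}(b), a penalty method that starts with a large parameter stalls where DCA does. Those experiments also use a proximal term, another starting point and moderate dimensions, so our results make no quantitative prediction for them.

\section{Concluding remarks}\label{sec:conclusion}

For the largest-$K$-norm model with Gaussian measurements, the behavior of DCA is governed by the scalar map \eqref{eq:T}. Enforcing feasibility in the first step fills the linearization with columns that imitate the unrecovered part of the signal. Relaxing the constraint and tightening it slowly avoids these columns and leads to the global minimizer from strictly fewer measurements. The saving is a factor of about $2.4$ for Gaussian amplitudes, and it is unbounded for amplitudes spread over many scales.

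Three questions remain open. The first is whether, for rapidly growing $k$, DCA can leave a stalled point after a number of very small steps that grows with $n$. We have excluded this only for fixed $k$. The second is the regime in which $k$, $m$ and $n$ are proportional, where the rank-one description of Lemma~\ref{lem:gauss}(iii) is no longer available. The third is to build condition \eqref{eq:gentle} into an adaptive rule such as that of \cite{KN}. The proof of Theorem~\ref{thm:alm} suggests monitoring the computable ratio $\|y^j\|/R$ and keeping it below one.

\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app}

Let $G:=\sqrt m\,A$. We use Gaussian concentration for Lipschitz functions. We also use that the singular values of a standard Gaussian $m\times l$ matrix, $l\le m$, lie within $\sqrt l+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$; see \cite{FR}. The third tool is Gordon's comparison theorem \cite{Gor}, in the following form \cite{TOH}. Let $G'$ be a standard Gaussian matrix, let $g,h$ be independent standard Gaussian vectors, let $Y,Z$ be compact and let $\chi$ be continuous. Then, for all $c\in\R$,
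\begin{multline}\label{eq:gordon}
\Prob\Big(\min_{y\in Y}\max_{z\in Z}\big\{y^TG'z+\chi(y,z)\big\}<c\Big)\\
\le2\,\Prob\Big(\min_{y\in Y}\max_{z\in Z}\big\{\|z\|\,g^Ty+\|y\|\,h^Tz+\chi(y,z)\big\}\le c\Big).
\end{multline}
We prove that certain events, depending on a fixed $\varepsilon\in(0,1)$, hold w.h.p. The sets $\Omega_n$ are obtained by intersecting these events over $\varepsilon=1/2,\dots,1/l_n$, where $l_n\to\infty$ sufficiently slowly.

\begin{proof}[Proof of (i)]
There are at most $e^{4KL}=e^{O(m)}$ supports of size $4K$. By a union bound there is a constant $C_1\ge1$ such that, w.h.p., $\|Ad\|\le C_1\|d\|$ for all $d$ with at most $4K$ nonzero entries. For a fixed unit vector $d$ and $c\in(0,1/2)$, the lower tail of the chi-square distribution gives $\Prob(\|Ad\|\le2c)\le(2c\sqrt e)^m$. On each support, the unit sphere has a $(c/C_1)$-net with at most $(3C_1/c)^{4K}=e^{o(m)}$ points. For $c$ small enough, another union bound shows that, w.h.p., $\|Ad\|\ge c\|d\|$ for the same class of vectors.

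Now let $d$ be arbitrary. Sort the entries of $d_{V^c}$ by decreasing modulus and group them into blocks of length $K$. Let $d'$ be the part of $d$ on $V$ and the first block. The Euclidean norms of the remaining blocks add up to at most $\|d_{V^c}\|_1/\sqrt K$. Hence
\[
c\|d'\|\le\|Ad\|+C_1\|d_{V^c}\|_1/\sqrt K,\qquad\|d-d'\|\le\|d_{V^c}\|_1/\sqrt K,
\]
which proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Apply \eqref{eq:gordon} with $G'=G$ and $\chi=0$. Let $Y$ be the unit sphere, and let $Z$ consist of the vectors with exactly $m$ nonzero entries, each equal to $\pm1/m$. The two min-max values are
\[
\min_{\|y\|=1}\|G^Ty\|_{[m]}/m\qquad\text{and}\qquad\|h\|_{[m]}/m-\|g\|/\sqrt m .
\]
The number of indices with $|h_i|\ge\sqrt{2(1-\varepsilon)L}$ is binomial. Its mean is at least $ke^{\varepsilon L/2}$ for large $n$, which is of larger order than $m$. Since $\sqrt{1-\varepsilon}>1-\varepsilon$ and $L\to\infty$, the second value exceeds $(1-\varepsilon)\sqrt{2L}$ w.h.p. Hence the first is at least this large w.h.p. Division by $\sqrt m$ gives (ii).
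\end{proof}

\begin{proof}[Proof of (iii)]
First fix a deterministic set $F\subseteq S^c$ with $|F|\le K$, and let $W:=S\cup F$. Apply \eqref{eq:gordon} with $G'=G^T$ to
\[
\min_{\|d\|=1}\big\{\|Gd\|+\sqrt{2L}\,\|d_{W^c}\|_1\big\}.
\]
The comparison value is at least $\|h\|-Q(g)$, where $h\in\R^m$, $g\in\R^n$ and
\[
Q(g)^2:=\|g_W\|^2+\sum_{i\notin W}\big(|g_i|-\sqrt{2L}\big)_+^2 .
\]
The function $Q$ is $1$-Lipschitz, and $\E Q(g)^2\le|W|+ne^{-L}=o(m)$. Combine concentration with the bound on the largest singular value of $A_W$. We find $c=c(\varepsilon)>0$ such that, for large $n$ and outside an event $\mathcal E_1(F)$ of probability at most $e^{-cm}$,
\begin{equation}\label{eq:subspace}
\|r+Az\|+\|z\|_1/R\ge(1-\varepsilon)\sqrt{\|r\|^2+\|z\|^2}
\end{equation}
holds for all $r$ in the range of $A_W$ and all $z$ supported in $W^c$. We take $\mathcal E_1(F)$ to be exactly the event that this statement fails. By rotation invariance of $A_{W^c}$, its conditional probability given $A_W$ is almost surely constant. Thus $\mathcal E_1(F)$ is independent of $A_W$.

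Next put $v:=A\xi/\|A\xi\|$, which depends only on $A_S$. Let $B_F$ arise from $A_W$ by replacing $A_F$ with $(I-vv^T)A_F$. The row $v^TA_F$ has independent $N(0,1/m)$ entries and is independent of $B_F$. Let $\mathcal E_2(F)$ be the event that $B_F$ has a singular value outside $[1-\varepsilon,1+\varepsilon]$. Since $\|B_F-A_W\|=\|v^TA_F\|$ and $|W|=o(m)$, this event has probability at most $e^{-cm}$, after decreasing $c$.

We now let $F$ vary. For $\delta\in(0,1)$, let $N_\delta:=\{i\notin S\mid R|a_i^Tv|\ge1-\delta\}$. The event $F\subseteq N_\delta$ is independent of each of $\mathcal E_1(F)$ and $\mathcal E_2(F)$. Its probability is at most
\[
e^{-(1-\delta)^2L|F|}\le e^{2\delta KL}(k/n)^{|F|}.
\]
Hence the probability that $\mathcal E_1(F)\cup\mathcal E_2(F)$ occurs for some $F\subseteq N_\delta$ with $|F|\le K$ is at most
\[
2e^{-cm}e^{2\delta KL}(1+k/n)^n\le2\exp(-cm+2\delta KL+k).
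\]
As $KL=O(m)$ and $k=o(m)$, this tends to zero for small $\delta=\delta(\varepsilon)$.

Finally, consider a sequence $A\in\Omega_n$ and an aligned $\sigma$ with support $F$. The case of the empty set shows $\|A\xi\|/R\to1$. For each $\delta$ we therefore have $F\subseteq N_\delta$ for large $n$. Consequently, \eqref{eq:subspace} holds with $o(1)$ in place of $\varepsilon$, and the singular values of $B_F$ tend to one. For $d$ supported in $W$,
\[
Ad=B_F\Big(d+\xi\,\frac{(A\xi)^TA_Fd_F}{\|A\xi\|^2}\Big)_W .
\]
By alignment, the vector in parentheses differs from $Md$ by $o(\|d\|)$. Since $M^{-1}$ is bounded, $\|Ad\|=(1+o(1))\|Md\|$. For general $d$, use \eqref{eq:subspace} with $r=A_Wd_W$ and with $z$ the part of $d$ outside $W$. As $M$ maps vectors supported in $W$ to such vectors and fixes $z$, the assertion follows.
\end{proof}

\end{document}
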